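\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\io}{\int_\Omega}
\allowdisplaybreaks

\begin{document}
\title{PDE-Based Optimal Coverage for Robotic Ensembles with Controls below Square Integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the coverage problem of Elamvazhuthi, Kuiper and Berman, in which a broadcast velocity and a nonnegative activity rate control an advection-diffusion-reaction model of a robotic ensemble. We remove their pointwise bounds on the inputs and prove that an optimal control-state pair exists under an $L^p$ penalty for every $p>1$, on any bounded Lipschitz domain. For $p<2$, where the $L^2$ theory does not apply, the states are distributional solutions that satisfy a relative energy inequality, and the weight in the terminal cost must satisfy a regularity condition, which the standard coverage objective does. The proof rests on an $L^p$ estimate for the logarithmic gradient of the robot density. Examples show that neither $p>1$ nor the condition on the weight can be dropped. We also determine when the control fixes the state. It does so if $p\geq 2$ or if the domain is convex. In an L-shaped domain, one velocity that belongs to $L^p$ for all $p<2$ drives a bounded initial density to a boundary atom and admits two different solutions.
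\end{abstract}

\section{Introduction}

Large groups of simple robots are often described by partial differential equations (PDEs) for their population densities. When all robots receive the same commands, these commands appear as time-dependent coefficients of the PDE, and designing them is a bilinear optimal control problem. Elamvazhuthi, Kuiper and Berman \cite{EKB} posed a coverage task in this way and proved that it has an optimal control \cite[Theorem 8]{EKB}. Their inputs obey fixed pointwise bounds. They left open the existence and uniqueness of the state for inputs in $L^p(0,T)$, $p<\infty$ \cite[Section 6.1]{EKB}.

For the scalar Fokker--Planck equation with a no-flux condition, the theory extends to square integrable controls. This was shown for smooth domains in \cite{BKP,Albi} and for Lipschitz domains by Aronna and Tr\"oltzsch \cite{AT}; see \cite{HJS,Dahmani} for abstract treatments of such bilinear systems. The exponent $2$ is critical for the parabolic scaling. Moving a distance $r$ in time $r^2$ costs $r^{2-p}$, so for $p<2$ advection can overcome diffusion on small scales at almost no cost. Singular behavior is known in this regime. Burdzy, Chen and Sylvester \cite{BCS} found that a rough moving wall can collect an atom of heat, and Moerschell and Sorella \cite{MS} obtained nonuniqueness on the torus with space-dependent drifts in $L^p_tL^\infty_x$, $p<2$. In a convex domain, the underlying reflected process can still be built pathwise \cite{Tanaka}. We know of no earlier existence theorem for optimal controls of this model with $p<2$ and unbounded inputs.

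Our main result, Theorem \ref{th:main}, gives an optimal control-state pair for every $p>1$, in every bounded Lipschitz domain and without bounds on the inputs. The range $p\geq2$ needs only the known $L^2$ methods. The new range is $1<p<2$. There we work with distributional solutions that satisfy a relative energy inequality, which we call \emph{dissipative}. We also assume that the weight in the terminal cost is \emph{regular}, as is the weight used for coverage in \cite{EKB}. A minimizer can fail to exist for $p=1$, and for $1<p<2$ without the condition on the weight.

We also answer the question on existence and uniqueness, for nonnegative rates and $p>1$. A dissipative solution always exists. If $p\geq 2$, it is unique and is the usual energy solution. In a convex domain it is unique for all $p>1$. In an L-shaped domain, for every $p<2$, an energy solution need not exist and dissipative solutions need not be unique. Indeed, the control-to-state map then has no continuous extension from bounded controls to $L^p$.

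The main tool is the estimate
\[
\int_0^T\!\!\io y_1|\nabla\log y_1|^p\leq C\Big(1+\int_0^T(|\bv|^p+k)\,dt\Big),\qquad 1<p<2,
\]
for the density $y_1$ of moving robots, where $\bv$ is the velocity and $k$ the rate. For $p=2$, bounds of this kind follow from the entropy balance \cite{BRS,Porretta}. For $p<2$ the entropy can become infinite, and we compare $y_1$ with heat flows on every time scale instead. We borrow several general ideas: relative entropies for linear equations \cite{MMP}, their use in defining solutions \cite{Lions,FJN}, and the derivation of $L^p$ bounds by comparison across scales \cite{CP}. Our examples adapt the strategy of shrinking a swarm by pressing it against two walls in turn \cite{Shah}.

Sections \ref{sec:task} and \ref{sec:model} recall the task and its model, and Section \ref{sec:prelim} collects facts on the heat semigroup. Section \ref{sec:opt} formulates and solves the optimal control problem. Section \ref{sec:ex} contains the counterexamples, and Section \ref{sec:conc} concludes.

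\section{Task Description and Assumptions}\label{sec:task}

The robots occupy a bounded connected open set $\Omega\subset\mathbb{R}^d$, $d\geq2$, with Lipschitz boundary and outward normal $\bn$. A moving robot follows the common velocity $\bv(t)\in\mathbb{R}^d$, diffuses with coefficient $D>0$, and is reflected at $\partial\Omega$. While it is over a measurable region $\Gamma\subset\Omega$, it stops to perform an action at rate $k(t)\geq0$. It restarts at a constant rate $k_f\geq 0$. The goal is to produce a prescribed distribution of actions by time $T$.

For $1\leq p<\infty$, the inputs $\bu=(\bv,k)$ are taken from
\[
\U^p=\{\bu\in L^p(0,T)^{d+1}: k\geq0\},\qquad \|\bu\|_{L^p}^p=\int_0^T(|\bv|^p+|k|^p)\,dt.
\]
All robots are initially moving, with a probability density $y_0\in L^2(\Omega)$. These assumptions hold throughout.

\section{Model of Ensemble Coverage}\label{sec:model}

Let $y_1$, $y_2$ and $y_3$ be the densities of moving robots, stationary robots and performed actions. Write $H_\Gamma$ for the indicator function of $\Gamma$, and set $Q=\Omega\times(0,T)$ and $R=k_fy_2-kH_\Gamma y_1$. The macroscopic model of \cite{EKB} is
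\begin{equation}\label{eq:pde}
\begin{gathered}
\partial_ty_1=\nabla\cdot(D\nabla y_1-\bv y_1)+R,\quad \partial_ty_2=-R,\quad \partial_ty_3=kH_\Gamma y_1\quad\text{in }Q,\\
\bn\cdot(D\nabla y_1-\bv y_1)=0\ \text{ on }\partial\Omega\times(0,T),\qquad \by(0)=(y_0,0,0).
\end{gathered}
\end{equation}
We read the last two equations as
\begin{equation}\label{eq:y23}
y_2(t)=\int_0^te^{-k_f(t-s)}k(s)H_\Gamma y_1(s)\,ds,\qquad y_3(t)=\int_0^tk(s)H_\Gamma y_1(s)\,ds.
\end{equation}
The first equation means that, for all $t\in[0,T]$ and all Lipschitz functions $\varphi$ on $\bar Q$,
\begin{equation}\label{eq:weak}
\int_{\bar\Omega}\varphi(t)\,dy_1(t)=\io\varphi(0)y_0+\int_0^t\!\!\io\big[y_1\partial_t\varphi+(\bv y_1-D\nabla y_1)\cdot\nabla\varphi+R\varphi\big].
\end{equation}
An \emph{energy solution} is a function $\by\in C([0,T];L^2(\Omega)^3)$ that satisfies \eqref{eq:y23} and \eqref{eq:weak}, with $y_1\in L^2(0,T;H^1(\Omega))$ and $\partial_ty_1\in L^2(0,T;H^1(\Omega)^*)$. This is the notion used in \cite{EKB}.

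\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. The letters $c,C$ denote positive constants that depend only on $\Omega,D,k_f,T$ and $p$. For $0\leq f\in W^{1,1}(\Omega)$, let $\nabla\log f$ equal $\nabla f/f$ where $f>0$ and zero elsewhere. Put $I_p(f)=\io f|\nabla\log f|^p$ and $I=I_2$. The Cauchy--Schwarz and H\"older inequalities give $I(f+g)\leq I(f)+I(g)$ and
\begin{equation}\label{eq:holder}
\|\nabla f\|_1\leq\|f\|_1^{1-1/p}I_p(f)^{1/p}.
\end{equation}

Let $P_t$ be the semigroup generated by $D\Delta$ with the Neumann condition, and let $h_t(\bx,\bx')$ be its kernel. In a bounded Lipschitz domain, for $0<t\leq1$,
\begin{equation}\label{eq:gauss}
h_t\geq ct^{-d/2}e^{-C|\bx-\bx'|^2/t},\qquad h_t+t|\partial_th_t|\leq Ct^{-d/2}e^{-c|\bx-\bx'|^2/t}.
\end{equation}
See \cite{BH,GS} for the bounds on $h_t$ and \cite{Davies} for the time derivative. For nonzero $0\leq f\in L^1(\Omega)$ and $t>0$, it follows that $P_tf$ has a positive lower bound and depends smoothly on $t$ in $H^1(\Omega)\cap L^\infty(\Omega)$.

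\begin{lemma}\label{lem:fisher}
For $0\leq f\in L^1(\Omega)$ and $t>0$, we have $I(P_tf)\leq C\|f\|_1/t$.
\end{lemma}
\begin{proof}
Let $t\leq1$ and $h=h_t(\cdot,\bx')$. By \eqref{eq:gauss}, $|\log(t^{d/2}h)|\leq C(1+|\bx-\bx'|^2/t)$. Hence
\[
DI(h)=-\io\partial_th\,\log(t^{d/2}h)\leq C/t.
\]
The Cauchy--Schwarz inequality gives $I(P_tf)\leq\io I(h_t(\cdot,\bx'))f(\bx')\,d\bx'$, which proves the claim for $t\leq 1$. For $t\geq1$, use $P_tf\geq c\|f\|_1$ and $\|\nabla P_tf\|_2^2\leq Ct^{-1}\|P_{1/2}f\|_2^2\leq Ct^{-1}\|f\|_1^2$.
\end{proof}

For integrable $f\geq0$ and $g>0$, we define the \emph{relative energy}
\[
E(f|g)=\io g\,\Phi(f/g),\qquad \Phi(r)=\begin{cases}\frac12(r-1)^2,&0\leq r\leq2,\\ r-\frac32,&r\geq2.\end{cases}
\]
It is $1$-Lipschitz in $f\in L^1(\Omega)$, and so $E(f|g)\leq\|f-g\|_1$.

\begin{lemma}\label{lem:compare}
For such $f,g$ and every $\tau>0$,
\[
\int_\tau^{2\tau}I(P_tf)\,dt\leq4\int_\tau^{2\tau}I(P_tg)\,dt+CE(f|g).
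\]
\end{lemma}
\begin{proof}
We may assume $f\neq0$. Let $f_1=\min(f,2g)$ and $f_2=f-f_1$. Since $\Phi(r)\geq(r-2)_+$, we have $\|f_2\|_1\leq E(f|g)$. Lemma \ref{lem:fisher} then gives $\int_\tau^{2\tau}I(P_tf_2)\,dt\leq CE(f|g)$.

Set $a=P_tf_1$ and $b=P_tg$. Because $a\leq2b$,
\[
I(a)\leq2\io a|\nabla\log(a/b)|^2+4I(b).
\]
The function $\eta(r)=r\log r-r+1$ is convex, and $0\leq\eta(r)\leq(r-1)^2$. Differentiation gives $\frac{d}{dt}\io b\,\eta(a/b)=-D\io a|\nabla\log(a/b)|^2$. We integrate this identity and apply Jensen's inequality to $P_\tau$:
\[
D\int_\tau^{2\tau}\!\!\io a|\nabla\log(a/b)|^2\leq\io g\,\eta(f_1/g)\leq\io g\,(f_1/g-1)^2\leq2E(f|g).
\]
The subadditivity of $I$ completes the proof.
\end{proof}

Finally, for $z,w\in H^1(\Omega)$ with $0\leq w\leq2$, Green's formula gives
\begin{equation}\label{eq:beta}
\beta(z,w):=\io zw\nabla w=\frac12\int_{\partial\Omega}zw^2\,\bn-\frac12\io w^2\nabla z.
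\end{equation}
By the trace theorem in $W^{1,1}(\Omega)$,
\begin{equation}\label{eq:betabound}
|\beta(z,w)|\leq C\|z\|_{W^{1,1}(\Omega)}.
\end{equation}
This bound does not involve $\nabla w$. It lets us estimate the advection term linearly in $|\bv|$.

\section{Optimal Control Problem for the Coverage Assignment}\label{sec:opt}

We state the problem in Section \ref{sec:form}, derive the a priori bounds in Section \ref{sec:energy}, and construct a minimizer in Section \ref{sec:exist}. Section \ref{sec:cont} treats convex domains.

\subsection{Formulation of the Optimal Control Problem}\label{sec:form}

As Theorem \ref{th:nonunique} will show, $y_1(t)$ must be allowed to be a measure at exceptional times.

\begin{definition}\label{def:sol}
Let $\bu\in\U^1$. A \emph{distributional solution} of \eqref{eq:pde} is a triple $\by$ satisfying \eqref{eq:y23} and \eqref{eq:weak}, in which $y_1(t)$, $0\leq t\leq T$, is a weakly$^*$ continuous curve of finite nonnegative measures on $\bar\Omega$, given for almost every $t$ by a density $y_1\in L^1(0,T;W^{1,1}(\Omega))$.

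The solution is \emph{dissipative} if there is a set $\T\subset[0,T]$ of full measure, with $0\in\T$ and $y_1(t)\in L^1(\Omega)$ for $t\in\T$, that has the following property. For all $s<t$ in $\T$ and all $g\in H^1(\Omega)$ with a positive lower bound, the functions $z(r)=P_{r-s}g$ and $w=\min(y_1/z,2)$ satisfy $w\in L^2(s,t;H^1(\Omega))$ and
\begin{multline}\label{eq:rel}
E(y_1(t)|z(t))+D\int_s^t\!\!\io z|\nabla w|^2\\
\leq E(y_1(s)|g)+\int_s^t\Big[\bv\cdot\beta(z,w)+\io(w-1)R\Big]dr.
\end{multline}
\end{definition}

The choice $\varphi=1$ in \eqref{eq:weak} shows that every distributional solution satisfies
\begin{equation}\label{eq:mass}
y_1(t)(\bar\Omega)+\|y_2(t)\|_1=1,\qquad y_1(t)(\bar\Omega)\geq e^{-\int_0^tk},\qquad \|R\|_1\leq k+k_f.
\end{equation}
Since $z$ is bounded in $H^1(\Omega)$, the right side of \eqref{eq:rel} is finite by \eqref{eq:betabound}.

Fix a target $\by_\Omega\in L^2(\Omega)^3$ and a weight $W\in\mathcal{L}(L^2(\Omega)^3)$. The terminal cost of \cite{EKB} is $G(\mathbf{f})=\frac12\|W\mathbf{f}-\by_\Omega\|_2^2$. We call $W$ \emph{regular} if the subspace
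\[
Z_W=\{\zeta\in L^2(\Omega)^3: W^*\zeta\in C(\bar\Omega)\times L^\infty(\Omega)^2\}
\]
is dense in $L^2(\Omega)^3$. For a regular weight, the formula
\begin{equation}\label{eq:G}
G(\mathbf{f})=\sup_{\zeta\in Z_W}\Big\{\langle\mathbf{f},W^*\zeta\rangle-\langle\by_\Omega,\zeta\rangle-\tfrac12\|\zeta\|_2^2\Big\}\in[0,\infty]
\end{equation}
holds on $L^2(\Omega)^3$. We use it to define $G$ when $f_1$ is a measure and $f_2,f_3\in L^1(\Omega)$.

Every invertible $W$ is regular, and so is multiplication by a continuous matrix function on $\bar\Omega$. This includes the coverage weight $W=\mathrm{diag}(0,0,1)$ of \cite[Section 7.2]{EKB}. For that weight, \eqref{eq:G} is the usual cost if $f_3\in L^2(\Omega)$ and is infinite otherwise.

\begin{problem}[Coverage Problem]\label{prob}
Given $p\geq1$, $\lambda\geq0$ and a closed convex set $U_{ad}\subset\U^p$, minimize
\[
J(\by,\bu)=G(\by(T))+\frac{\lambda}{p}\|\bu\|_{L^p}^p
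\]
over all $\bu\in U_{ad}$ and all dissipative solutions $\by$ with control $\bu$.
\end{problem}

The choice $U_{ad}=\U^p$ is allowed. By the next lemma, the case of $p=2$ with box constraints is the problem of \cite{EKB}.

\subsection{Energy Estimates}\label{sec:energy}

We first check that Definition \ref{def:sol} adds no solutions when the control is square integrable. The first part of the proof is the standard argument, as in \cite[Theorem 2.2]{AT}.

\begin{lemma}\label{lem:L2}
For $\bu\in\U^2$ there is a unique energy solution. Its norm in $C([0,T];L^2(\Omega)^3)$ is bounded as $\bu$ ranges over a bounded subset of $\U^2$. It is dissipative, and it is the only dissipative solution.
\end{lemma}
\begin{proof}
Testing \eqref{eq:pde} with $\by$ gives
\[
\frac{d}{dt}\|\by\|_2^2+D\|\nabla y_1\|_2^2\leq C(1+|\bv|^2+k)\|\by\|_2^2.
\]
Gronwall's lemma yields uniqueness and the stated bound. It also bounds $y_1$ in $L^2(0,T;H^1(\Omega))$, and the equation then bounds $\partial_ty_1$ in $L^2(0,T;H^1(\Omega)^*)$. Solutions exist for bounded controls \cite[Lemma 7]{EKB}. We obtain one for $\bu$ by truncating $\bu$ and passing to a weak limit. Because $k_f\geq0$ and $kH_\Gamma\geq0$, the negative parts of $y_1,y_2$ satisfy the same differential inequality. They therefore vanish.

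The function $(y,z)\mapsto z\Phi(y/z)$ has gradient $(w-1,\frac12(1-w^2))$, where $w=\min(y/z,2)$. This gradient is bounded and Lipschitz on $\{y\geq0,\ z\geq\inf g\}$. The chain rule, justified by mollification in time, gives
\[
\frac{d}{dt}E(y_1|z)=-D\io(\nabla y_1-w\nabla z)\cdot\nabla w+\io y_1\bv\cdot\nabla w+\io(w-1)R.
\]
On $\{w<2\}$ we have $y_1=wz$, and $\nabla w=0$ almost everywhere on $\{w=2\}$. Thus \eqref{eq:rel} holds with equality.

Conversely, let $\by$ be dissipative and let $M>0$. Define $\Theta$ by $\Theta(0)=0$ and $\Theta'(a)=\min(a,2M)$, and put $y^M=\Theta'(y_1)$. Take $s=0$ and $g=M$ in \eqref{eq:rel}, multiply by $M$, and add $M$ times \eqref{eq:weak} with $\varphi=1$. For $t\in\T$, the result is
\[
\io\Theta(y_1(t))+D\int_0^t\|\nabla y^M\|_2^2\leq\io\Theta(y_0)+\int_0^t\!\!\io y^M(\bv\cdot\nabla y^M+R).
\]
We have $\Theta'(b)^2\leq b\Theta'(b)\leq2\Theta(b)$, so convexity gives $a\Theta'(b)\leq\Theta(a)+\Theta(b)$. Hence $y^MR\leq k_f(\Theta(y_1)+\Theta(y_2))$ and $\partial_t\Theta(y_2)\leq k(\Theta(y_1)+\Theta(y_2))$. The bounded function $e(t)=\io(\Theta(y_1)+\Theta(y_2))$ therefore satisfies
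\[
e(t)+\frac D2\int_0^t\|\nabla y^M\|_2^2\leq\frac12\|y_0\|_2^2+C\int_0^t(1+|\bv|^2+k)\,e\,dr.
\]
Apply Gronwall's lemma and let $M\to\infty$. We find $y_1,y_2\in L^\infty(0,T;L^2(\Omega))$ and $y_1\in L^2(0,T;H^1(\Omega))$. By \eqref{eq:y23} and \eqref{eq:weak}, $\by$ is the energy solution.
\end{proof}

For a general control, we measure its strength on the time scale $\tau>0$ by
\[
\omega(\tau)=\int_0^T\big[\min(|\bv|^2,\tau^{-1/2}|\bv|)+k+1\big]dt.
\]
The function $\omega$ is nonincreasing, and $\omega\geq T$. For $1<p<2$ and $a\geq 0$, we have $\int_0^\infty\tau^{-p/2}\min(a^2,\tau^{-1/2}a)\,d\tau=(\frac2{2-p}+\frac2{p-1})a^p$. Consequently,
\begin{equation}\label{eq:omega}
\int_0^T\tau^{-p/2}\omega(\tau)\,d\tau\leq CB,\qquad B:=1+\int_0^T(|\bv|^p+k)\,dt.
\end{equation}

\begin{lemma}\label{lem:heat}
Let $\by$ be a dissipative solution with $\bu\in\U^1$. For $s\in\T$ and $t>s$, put $z_s(t)=P_{t-s}y_1(s)$ and $w_s=\min(y_1/z_s,2)$. Then, for all $\sigma>0$,
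\begin{align}
\int_{\min(\sigma,T)}^TE\big(y_1(t)\,|\,P_\sigma y_1(t-\sigma)\big)\,dt&\leq C\sigma\omega(\sigma),\label{eq:h1}\\
\int_0^T\int_s^{\min(s+\sigma,T)}\Big(\io z_s|\nabla w_s|^2\Big)dt\,ds&\leq C\sigma\omega(\sigma).\label{eq:h2}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:mass}, $0<\|y_1(s)\|_1\leq1$, so we may take $g=P_\epsilon y_1(s)$ in \eqref{eq:rel}. We estimate the advection term at time $r$ in two ways. Young's inequality gives
\[
|\bv\cdot\beta(z,w)|\leq\frac D2\io z|\nabla w|^2+\frac2D|\bv|^2.
\]
On the other hand, \eqref{eq:betabound}, \eqref{eq:holder} and Lemma \ref{lem:fisher} give $|\bv\cdot\beta(z,w)|\leq C|\bv|(r-s)^{-1/2}$. At each time we use the better bound, and we absorb the gradient term.

Now let $\epsilon\to0$. Then $E(y_1(s)|g)\to0$, and $z(r)\to z_s(r)$ uniformly on $\Omega$ for each $r>s$. Lower semicontinuity of the Dirichlet integral and Fatou's lemma show that, for $s<t$ in $\T$,
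\begin{multline*}
E(y_1(t)|z_s(t))+\frac D2\int_s^t\!\!\io z_s|\nabla w_s|^2\\
\leq C\int_s^t\Big[\min\Big(|\bv(r)|^2,\frac{|\bv(r)|}{\sqrt{r-s}}\Big)+k(r)+1\Big]dr.
\end{multline*}
Integrate in $s$, taking $t=s+\sigma$ for \eqref{eq:h1} and $t\uparrow\min(s+\sigma,T)$ for \eqref{eq:h2}. Both claims follow from Fubini's theorem and the inequality $\int_0^\sigma\min(a^2,a\theta^{-1/2})\,d\theta\leq2\sigma\min(a^2,a\sigma^{-1/2})$.
\end{proof}

\begin{theorem}\label{th:est}
Let $1<p<2$ and $\bu\in\U^p$. Every dissipative solution satisfies
\begin{equation}\label{eq:est}
\int_0^TI_p(y_1(t))\,dt\leq C\Big(1+\int_0^T(|\bv|^p+k)\,dt\Big).
\end{equation}
The constant is independent of $y_0$ and $\Gamma$.
\end{theorem}
\begin{proof}
\emph{Step 1: the smoothed densities.} Define
\[
N(\theta)=\int_0^TI(P_\theta y_1(t))\,dt,\qquad F(\tau)=\int_\tau^{2\tau}N(\theta)\,d\theta.
\]
Lemma \ref{lem:fisher} gives $N(\theta)\leq C/\theta$. Let $A\geq1$ and $0<\tau<T$. For $t>A\tau$, apply Lemma \ref{lem:compare} with $f=y_1(t)$ and $g=P_{A\tau}y_1(t-A\tau)$. By Lemma \ref{lem:fisher}, the times $t\leq A\tau$ contribute at most $CA\tau$ to $F(\tau)$. Integrating in $t$ and using \eqref{eq:h1}, we obtain
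\begin{equation}\label{eq:rec}
F(\tau)\leq4\int_{(A+1)\tau}^{(A+2)\tau}N(\theta)\,d\theta+CA\tau\omega(\tau).
\end{equation}

For $0<\delta<T/2$, the quantity $X_\delta=\int_{2\delta}^T\theta^{-p/2}N(\theta)\,d\theta$ is finite. Multiply \eqref{eq:rec} by $\tau^{-1-p/2}$ and integrate over $(\delta,T)$. We exchange the integrals and use
\[
\int_{\theta/2}^{\theta}\frac{d\tau}{\tau^{1+p/2}}\geq\frac12\theta^{-p/2},\qquad
\int_{\theta/(A+2)}^{\theta/(A+1)}\frac{d\tau}{\tau^{1+p/2}}\leq(A+1)^{p/2-1}\theta^{-p/2}.
\]
Since $\int_T^\infty\theta^{-p/2}N\,d\theta\leq C$, this and \eqref{eq:omega} give
\[
\tfrac12X_\delta\leq4(A+1)^{p/2-1}(X_\delta+C)+CAB.
\]
Because $p<2$, we can fix $A=A(p)$ with $4(A+1)^{p/2-1}\leq\frac14$. Then $X_\delta\leq CB$ for all $\delta$. Letting $\delta\to0$ yields
\begin{equation}\label{eq:F}
\int_0^T\tau^{-1-p/2}F(\tau)\,d\tau\leq C\int_0^{2T}\theta^{-p/2}N(\theta)\,d\theta\leq CB.
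\end{equation}

\emph{Step 2: the density itself.} Let
\[
m(\tau)=\int_Qy_1\min(\tau|\nabla\log y_1|^2,1)\leq T.
\]
Take $0<\tau<T$, $\sigma\in(\tau,2\tau)$ and $t>2\tau$, and write $z=z_{t-\sigma}(t)$ and $w=w_{t-\sigma}(t)$. On the set where $\frac12<y_1/z<2$, we have $y_1=wz$, and therefore
\[
y_1|\nabla\log y_1|^2\leq4z|\nabla w|^2+4z|\nabla\log z|^2.
\]
Outside this set, $y_1\leq4z\Phi(y_1/z)$. For almost every $(\sigma,t)$, it follows that
\[
\io y_1(t)\min(\tau|\nabla\log y_1(t)|^2,1)\leq4E(y_1(t)|z)+4\tau\io z|\nabla w|^2+4\tau I(z).
\]
Average over $\sigma\in(\tau,2\tau)$ and integrate in $t$. The first term is controlled by \eqref{eq:h1}. The second is controlled by \eqref{eq:h2} at scale $2\tau$, after the substitution $s=t-\sigma$. The times $t\leq2\tau$ contribute at most $2\tau$ to $m(\tau)$. Thus
\[
m(\tau)\leq C\tau\omega(\tau)+4F(\tau),\qquad0<\tau<T.
\]
By \eqref{eq:omega} and \eqref{eq:F}, $\int_0^\infty\tau^{-1-p/2}m(\tau)\,d\tau\leq CB$. By Fubini's theorem, this integral equals $(\frac2{2-p}+\frac2p)\int_0^TI_p(y_1)\,dt$.
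\end{proof}

The power of $|\bv|$ in \eqref{eq:est} cannot be lowered. For constant $\bv$ and $k=0$, the density proportional to $e^{\bv\cdot\bx/D}$ is stationary and has $I_p=|\bv|^p/D^p$.

\subsection{Existence of Optimal Control}\label{sec:exist}

Let $\mathrm{Lip}^*$ denote the dual of the space of Lipschitz functions on $\bar\Omega$. On nonnegative measures of mass at most one, its norm metrizes weak$^*$ convergence.

\begin{lemma}\label{lem:compact}
Let $1<p<2$, let $\bu^n\in\U^p$ converge weakly in $L^p$ to $\bu$, and let $\by^n$ be dissipative solutions with controls $\bu^n$. There is a dissipative solution $\by$ with control $\bu$ such that, along a subsequence, $y_1^n\to y_1$ in $C([0,T];\mathrm{Lip}^*)$ and in $L^1(Q)$, and $y_i^n(t)\to y_i(t)$ in $L^1(\Omega)$ for $i=2,3$ and all $t$.
\end{lemma}
\begin{proof}
By \eqref{eq:est}, \eqref{eq:holder} and \eqref{eq:mass}, the sequence $y_1^n$ is bounded in $L^p(0,T;W^{1,1}(\Omega))$. Since $p>1$, equation \eqref{eq:weak} makes it equicontinuous in $\mathrm{Lip}^*$. The Arzel\`a--Ascoli theorem gives a subsequence that converges in $C([0,T];\mathrm{Lip}^*)$. The embedding $W^{1,1}(\Omega)\subset L^1(\Omega)$ is compact, so $\|f\|_1\leq\epsilon\|f\|_{W^{1,1}}+C_\epsilon\|f\|_{\mathrm{Lip}^*}$ for every $\epsilon>0$. Hence the subsequence is Cauchy in $L^1(Q)$. After a further extraction, $y_1^n(t)\to y_1(t)$ in $L^1(\Omega)$ for almost every $t$.

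For measurable $S\subset Q$, H\"older's inequality gives
\[
\int_S|\nabla y_1^n|\leq\Big(\int_Sy_1^n\Big)^{1-1/p}\Big(\int_0^TI_p(y_1^n)\,dt\Big)^{1/p}.
\]
The gradients are therefore uniformly integrable. By the Dunford--Pettis theorem, $\nabla y_1\in L^1(Q)^d$ and $\nabla y_1^n\rightharpoonup\nabla y_1$ in that space.

We use the following fact for all products with the controls. Suppose that $a^n\rightharpoonup a$ in $L^p(0,T)$, and that $f^n\to f$ boundedly and almost everywhere, with values in a separable Banach space. Then $\int_s^ta^nf^n\to\int_s^taf$ in norm. Indeed, $f^n\to f$ in $L^{p/(p-1)}$, and $f$ can be approximated in that norm by simple functions. This fact gives the convergence of $y_2^n$ and $y_3^n$, and it lets us pass to the limit in \eqref{eq:y23} and \eqref{eq:weak}.

It remains to prove \eqref{eq:rel}. Let $\T$ consist of the times that belong to all the sets $\T^n$ of Definition \ref{def:sol} and at which $y_1^n(t)$ converges in $L^1(\Omega)$. Fix $s<t$ in $\T$ and a function $g$. By \eqref{eq:betabound} and \eqref{eq:mass}, the right sides of \eqref{eq:rel} for $\by^n$ are bounded. Thus $w^n=\min(y_1^n/z,2)$ converges to $w$ weakly in $L^2(s,t;H^1(\Omega))$, as well as strongly in $L^2(s,t;L^2(\Omega))$. The inequality $\|f\|_{L^2(\partial\Omega)}^2\leq C\|f\|_2\|f\|_{H^1}$ shows that the traces also converge strongly. By \eqref{eq:beta}, $\beta(z,w^n)\to\beta(z,w)$ boundedly and almost everywhere along a subsequence. The same holds for $\io(w^n-1)H_\Gamma y_1^n$ and $\io(w^n-1)y_2^n$. The right side of \eqref{eq:rel} therefore converges, and the left side is lower semicontinuous.
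\end{proof}

\begin{corollary}\label{cor:exist}
Every $\bu\in\U^p$ with $p>1$ admits a dissipative solution.
\end{corollary}
\begin{proof}
We may assume $p<2$. Apply Lemmas \ref{lem:L2} and \ref{lem:compact} to the truncations of $\bu$.
\end{proof}

\begin{theorem}\label{th:main}
Let $1<p<\infty$, and let $U_{ad}\subset\U^p$ be a closed convex set that contains at least one square integrable control. Suppose that $\lambda>0$ or that $U_{ad}$ is bounded in $L^p$. If $p<2$, suppose also that $W$ is regular. Then Problem \ref{prob} has a finite minimum, attained at a pair $(\by^*,\bu^*)$. If $p\geq2$, then $\by^*$ is the energy solution with control $\bu^*$.
\end{theorem}
\begin{proof}
We have $J\geq0$, and $J$ is finite at a square integrable control by Lemma \ref{lem:L2}. Let $(\by^n,\bu^n)$ be a minimizing sequence. The controls are bounded in $L^p$, so a subsequence converges weakly to some $\bu^*$. This limit lies in $U_{ad}$, which is closed and convex. Lemma \ref{lem:compact}, applied with the exponent $\min(p,\frac32)$, gives a limiting dissipative solution $\by^*$ with control $\bu^*$.

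If $p<2$, each affine functional in \eqref{eq:G} converges along $\by^n(T)$. If $p\geq2$, Lemma \ref{lem:L2} shows that all the states are energy solutions and that $\by^n(T)$ is bounded in $L^2(\Omega)^3$. It then converges weakly to $\by^*(T)$ in that space. In both cases, $G(\by^*(T))\leq\liminf G(\by^n(T))$. The $L^p$ norm is weakly lower semicontinuous, so $J(\by^*,\bu^*)\leq\lim J(\by^n,\bu^n)$.
\end{proof}

\subsection{Continuity of the Control-to-State Map}\label{sec:cont}

In a convex domain, Problem \ref{prob} reduces to a minimization over controls alone. To see this, let $S^{\ba}_t$ be the Neumann semigroup of $D\Delta+\ba\cdot\nabla$, where $\ba\in\mathbb{R}^d$. It is a Markov semigroup that is symmetric for the log-concave measure $e^{\ba\cdot\bx/D}d\bx$ on $\Omega$. We use the known fact that, for convex $\Omega$, it does not increase Lipschitz constants \cite{Tanaka,ASZ}. It is also analytic on $L^2(\Omega)$ and, by the Sobolev inequality, maps $L^2(\Omega)$ into $L^\infty(\Omega)$. Hence $\partial_tS_t^{\ba}\psi$ is bounded for $t$ away from zero.

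\begin{proposition}\label{prop:convex}
If $\Omega$ is convex, each $\bu\in\U^1$ has at most one distributional solution. For $p>1$, the map $\bu\mapsto\by$ is thus well defined on $\U^p$, and it takes weakly convergent sequences to sequences that converge as in Lemma \ref{lem:compact}.
\end{proposition}
\begin{proof}
Let $\by$ and $\tilde\by$ be two solutions. Fix $t\in(0,T]$, a Lipschitz function $\psi$ with $|\psi|\leq1$, and a step function $\ba:[0,t]\to\mathbb{R}^d$. By composing the semigroups above, we solve the backward Neumann problem
\[
\partial_r\varphi+D\Delta\varphi+\ba(r)\cdot\nabla\varphi=0,\qquad\varphi(t)=\psi.
\]
The solution is continuous, with $|\varphi|\leq1$ and $|\nabla\varphi|\leq\|\nabla\psi\|_\infty$. It is Lipschitz in time away from $t$ and the jumps of $\ba$. There its weak equation extends by density to test functions in $W^{1,1}(\Omega)$. We use $\varphi$ in \eqref{eq:weak} between the exceptional times, and pass through those times by weak$^*$ continuity. This gives
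\[
\int_{\bar\Omega}\psi\,d(y_1-\tilde y_1)(t)=\int_0^t\!\!\io\big[(y_1-\tilde y_1)(\bv-\ba)\cdot\nabla\varphi+(R-\tilde R)\varphi\big].
\]
Let $\ba\to\bv$ in $L^1$, and then take the supremum over $\psi$. The total variation of $(y_1-\tilde y_1)(t)$ is at most $\int_0^t\|R-\tilde R\|_1$. The same bound holds for $\|(y_2-\tilde y_2)(t)\|_1$. Since $\|R-\tilde R\|_1\leq k\|y_1-\tilde y_1\|_1+k_f\|y_2-\tilde y_2\|_1$, Gronwall's lemma gives $\by=\tilde\by$. The remaining claims follow from Corollary \ref{cor:exist} and Lemma \ref{lem:compact}.
\end{proof}

For the domain and weight used in the simulations of \cite{EKB}, the new problem is the limit of problems with bounded inputs.

\begin{corollary}
Let $\Omega\subset\mathbb{R}^2$ be convex, $1<p<2$, $\lambda>0$, $W=\mathrm{diag}(0,0,1)$, and $U_{ad}=\{\bu\in\U^p:k\leq k^{max}\}$ with $0\leq k^{max}<\infty$. Let $\bu^n$ be optimal under the additional constraints $|v_1|,|v_2|\leq n$. Then the optimal values converge to the minimum over $U_{ad}$, and a subsequence of $\bu^n$ converges strongly in $L^p$ to an optimal control.
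\end{corollary}
\begin{proof}
The Sobolev inequality for $y_1^{1/p}$ gives $\|y_1\|_{2/(2-p)}\leq C(1+I_p(y_1))$. By \eqref{eq:y23} and \eqref{eq:est}, $y_3(T)$ is bounded in $L^{2/(2-p)}(\Omega)$ on bounded subsets of $U_{ad}$. This exponent exceeds $2$, so the $L^1$ convergence of $y_3(T)$ in Proposition \ref{prop:convex} improves to $L^2$ convergence. Hence $\bu\mapsto G(\by(T))$ is weakly sequentially continuous on $U_{ad}$.

Comparison with the truncations of an optimal control now shows that the optimal values converge. The sequence $\bu^n$ is bounded, and any weak subsequential limit is optimal. Along such a subsequence both $J$ and $G$ converge, and therefore so does $\|\bu^n\|_{L^p}$. Uniform convexity gives strong convergence.
\end{proof}

\section{Counterexamples and Discussion}\label{sec:ex}

In this section $d=2$ and $k=0$, so that $y_2=y_3=R=0$. The numbers $D,T>0$ are arbitrary.

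\subsection{Concentration and Nonuniqueness for $p<2$}

We follow the mass inside a moving ellipse, using a barrier of the kind introduced by Krylov and Safonov \cite{KS}.

\begin{lemma}\label{lem:ellipse}
Let $y_1$ be the energy solution for a bounded velocity $\bv$. Let $\bc(t)$ and $\rho_1(t),\rho_2(t)>0$ be Lipschitz on $[t',t'']$, with $\rho:=\min_i\rho_i\geq\frac12\max_i\rho_i$. Put $q=\sum_i(x_i-c_i)^2/\rho_i^2$. Suppose that, almost everywhere where $q<1$,
\begin{equation}\label{eq:ell}
(\partial_t+\bv\cdot\nabla)q\leq0\ \text{ in }\Omega,\qquad\bn\cdot\nabla q\geq0\ \text{ on }\partial\Omega.
\end{equation}
Then $\mu(t)=\io(1-q)_+^3\,y_1$ satisfies $\mu(t'')\geq\mu(t')\exp(-14D\int_{t'}^{t''}\rho^{-2}dt)$.
\end{lemma}
\begin{proof}
Let $e=(1-q)_+$ and $\varphi=e^3$. Since $|\nabla q|^2\geq q/\rho^2$ and $\Delta q\leq4/\rho^2$,
\[
\Delta\varphi=6e|\nabla q|^2-3e^2\Delta q\geq\rho^{-2}(6e-18e^2)\geq-14\rho^{-2}\varphi.
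\]
By \eqref{eq:weak}, Green's formula and \eqref{eq:ell},
\[
\mu'=\io y_1(\partial_t\varphi+\bv\cdot\nabla\varphi+D\Delta\varphi)-D\int_{\partial\Omega}y_1\,\bn\cdot\nabla\varphi\geq-14D\rho^{-2}\mu.\qedhere
\]
\end{proof}

Let $\Omega_L=(-4,4)^2\setminus(-4,0]^2$. Our ellipses stay in $[-3,3]^2$, so the only sides they can meet are $\Sigma_1=\{0\}\times(-4,0)$ and $\Sigma_2=(-4,0)\times\{0\}$. On $\Sigma_i$ we have $\bn\cdot\nabla q=2c_i/\rho_i^2$. The second condition in \eqref{eq:ell} thus says that $c_i\geq0$ whenever the ellipse meets $\Sigma_i$.

Starting from $\bc=(0,-2)$ and $\rho_1=\rho_2=1$, a \emph{cycle} consists of four moves:
\begin{enumerate}
\item Keep $\bc$ fixed and decrease $\rho_1$ to $\frac12$, with $\bv=(\dot\rho_1,0)$.
\item Move $\bc$ along straight segments through $(2,-2)$, $(2,2)$, $(-2,2)$ to $(-2,0)$, with $\bv=\dot\bc$.
\item Keep $\bc$ fixed and decrease $\rho_2$ to $\frac12$, with $\bv=(0,\dot\rho_2)$.
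\item Move $\bc$ through $(-2,2)$, $(2,2)$, $(2,-1)$ to $(0,-1)$, with $\bv=\dot\bc$.
\end{enumerate}
Whenever $c_i<0$, the ellipse misses $\Sigma_i$. In moves 2 and 4, $(\partial_t+\bv\cdot\nabla)q=0$. In move 1, the part of the ellipse in $\Omega_L$ has $0<x_1<\rho_1$, and so
\[
(\partial_t+\bv\cdot\nabla)q=2x_1\dot\rho_1\rho_1^{-2}(1-x_1/\rho_1)\leq0.
\]
Move 3 is analogous. Thus \eqref{eq:ell} holds throughout. The cycle has $\int|\bv|\,dt=24$, and it ends in the initial configuration scaled by $\frac12$.

Fix $\epsilon>0$. For $j\geq0$, \emph{cycle $j$} is this cycle scaled by $2^{-j}$ and run at constant speed for a time $\tau_j=\epsilon4^{-j}(j+1)^{-2}$. Over cycle $j$,
\begin{equation}\label{eq:cycle}
\int\rho^{-2}dt\leq\frac{4\epsilon}{(j+1)^2},\qquad\int|\bv|^pdt=24^p\epsilon^{1-p}\,2^{-(2-p)j}(j+1)^{2p-2}.
\end{equation}
Both quantities are summable in $j$ when $p<2$. Put $t_n=\sum_{j<n}\tau_j$ and $t_*=\lim t_n$.

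\begin{theorem}\label{th:nonunique}
On $\Omega_L$ there are a bounded probability density $y_0$ and a velocity $\bv$, belonging to $L^p(0,T)^2$ for all $p<2$, with the following properties.
\begin{enumerate}
\item[(a)] There is a time $t_*<T$ at which every dissipative solution has an atom of mass at least $\frac34$ at the origin. No energy solution exists.
\item[(b)] There are two distinct dissipative solutions. Each is a limit, as in Lemma \ref{lem:compact}, of energy solutions for bounded velocities that converge to $\bv$ strongly in $L^p$ for all $p<2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We need one more move, called a \emph{slide}. Let $\alpha(s)=\sqrt s\log(1/s)$ for $0<s\leq s_0<e^{-2}$. Then $0<\alpha<1$, $\alpha'>0$, and $\alpha'\in L^p(0,s_0)$ for all $p<2$. Take $\bv=-\alpha'\,(1,1)$, $\bc=(0,-\alpha)$ and $\rho_1=\rho_2=\alpha/2$. This disc meets only $\Sigma_1$, and on its part in $\Omega_L$,
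\[
(\partial_s+\bv\cdot\nabla)q=-2q\alpha'/\alpha-8x_1\alpha'/\alpha^2\leq0.
\]
Hence \eqref{eq:ell} holds. By symmetry, it also holds for the \emph{same} velocity with $\bc=(-\alpha,0)$. In both cases, $\int_0^{s_0}\rho^{-2}ds=4/\log(1/s_0)$.

Choose a bounded $y_0$ so concentrated near $(0,-2)$ that $\mu(0)\geq\frac9{10}$ at the start of cycle $0$. Choose $\epsilon$ and $s_0$ so small that $t_*+s_0<T$ and
\[
\exp\Big(-14D\Big[\sum_{j\geq0}\frac{4\epsilon}{(j+1)^2}+\frac4{\log(1/s_0)}\Big]\Big)\geq\frac56.
\]
Let $\bv$ run all the cycles on $(0,t_*)$, then run the slide on $(t_*,t_*+s_0)$, and vanish afterwards. By \eqref{eq:cycle}, it belongs to $L^p$ for all $p<2$.

(a) The velocity is bounded on $[0,t_n]$. By Lemmas \ref{lem:L2} and \ref{lem:ellipse}, any dissipative or energy solution has mass at least $\frac34$ in $\{|\bx|\leq3\cdot2^{-n}\}$ at time $t_n$. Weak$^*$ continuity gives $y_1(t_*)(\{0\})\geq\frac34$, which is impossible for an energy solution.

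(b) For large $n$, define $s_n\in(0,s_0)$ by $\alpha(s_n)=2^{1-n}$. Let $\bv^{n}$ run cycles $0,\dots,n-1$, then the slide for $s_n\leq s\leq s_0$, and then vanish. Define $\tilde\bv^{n}$ in the same way, but insert move 2, scaled by $2^{-n}$ and run at constant speed for a time $\tau_n$, before the slide. The inserted move carries the disc of radius $2^{-n}$ from $(0,-2^{1-n})$ to $(-2^{1-n},0)$. It satisfies \eqref{eq:ell}, and its two integrals are no larger than the bounds in \eqref{eq:cycle} for $j=n$.

Each of these velocities is bounded. Both sequences converge to $\bv$ in $L^p$, $p<2$, by \eqref{eq:cycle} and the continuity of translations. Their slides end at times that tend to $t_*+s_0$. At those times, Lemma \ref{lem:ellipse} gives $\mu\geq\frac34$ for a disc of radius $\alpha(s_0)/2$. For $\bv^n$ the disc is centered at $(0,-\alpha(s_0))$, and for $\tilde\bv^n$ it is centered at $(-\alpha(s_0),0)$. The two limits supplied by Lemma \ref{lem:compact} inherit these bounds at time $t_*+s_0$. The discs are disjoint and the total mass is one, so the limits differ.
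\end{proof}

Part (b) explains why Problem \ref{prob} is posed over pairs: no choice of solution makes the state a continuous function of the control in $L^p$, $p<2$.

\subsection{Sharpness of the Existence Theorem}

\begin{proposition}
Let $1<p<2$, $\lambda>0$, $\Omega=\Omega_L$, $y_0=1/|\Omega|$ and $U_{ad}=\{\bu\in\U^p:k=0\}$. Put $\ell(f)=\int_{\bar\Omega}|\bx|^{-1/2}df$ and $G(\mathbf{f})=\frac12(\ell(f_1)-a)^2$, where $a>\ell(y_0)$. On $L^2(\Omega)^3$, this cost comes from a bounded weight of rank one. Problem \ref{prob} has no minimizer.
\end{proposition}
\begin{proof}
Since $|\bx|^{-1/2}\in L^2(\Omega)$, we can take $W\mathbf{f}=|\Omega|^{-1/2}(\ell(f_1),0,0)$ and $\by_\Omega=|\Omega|^{-1/2}(a,0,0)$. Fix $\epsilon$ with $t_*<T$. For $n>j$, let $\bv^{j,n}$ vanish until time $T-(t_n-t_j)$ and then run cycles $j,\dots,n-1$. By \eqref{eq:cycle}, $\sup_n\|\bv^{j,n}\|_{L^p}\to0$ as $j\to\infty$.

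Lemma \ref{lem:ellipse} gives $\mu(T)\geq\mu_j>0$, with $\mu_j$ independent of $n$. Thus $\ell(y_1(T))\geq\mu_j(3\cdot2^{-n})^{-1/2}>a$ for large $n$. By Lemmas \ref{lem:L2} and \ref{lem:compact}, the value of $\ell(y_1(T))$ for the velocity $\theta\bv^{j,n}$ is continuous in $\theta\in[0,1]$. It therefore equals $a$ for some $\theta$. It follows that $\inf J=0$. But $J=0$ requires $\bv=0$, and then $y_1(T)=y_0$ and $G>0$.
\end{proof}

\begin{proposition}
Let $p=1$, $0<\lambda<\frac12$, $\Omega=(0,1)^2$, $y_0=1$, $\by_\Omega=0$ and $U_{ad}=\{\bu\in\U^1:k=0\}$. The weight $W\mathbf{f}=(\io(1-x_1)f_1,0,0)$ is regular, and Problem \ref{prob} has no minimizer. This remains true if all distributional solutions are admitted.
\end{proposition}
\begin{proof}
The range of $W^*$ consists of continuous functions, so $W$ is regular. For a distributional solution, set $Y(\xi,t)=y_1(t)(\{x_1\leq\xi\})$ and $L(t)=\int_0^t|\bv|$. Then
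\[
J=\frac12\Big(\int_0^1Y(\xi,T)\,d\xi\Big)^2+\lambda L(T).
\]
By \eqref{eq:weak}, $Y_t=DY_{\xi\xi}-v_1Y_\xi$, and all three terms are integrable. For almost every $t$, we have $Y(\cdot,t)\in W^{2,1}(0,1)$, $Y(0,t)=0$ and $Y(1,t)=1$. The bounded function $e=(\xi-L(t)-Y)_+$ vanishes at $t=0$ and at $\xi=0,1$. Where it is positive, $Y_\xi=1-e_\xi$. Integration by parts gives
\[
\frac12\frac{d}{dt}\int_0^1e^2=-D\int_0^1e_\xi^2+(v_1-|\bv|)\int_0^1e\leq0.
\]
Hence $Y(\xi,T)\geq(\xi-l)_+$, where $l=L(T)$. It follows that
\[
J\geq\gamma(l):=\tfrac18(1-l)_+^4+\lambda l.
\]

This inequality is strict when $l>0$. Otherwise, $Y(\cdot,T)$ would vanish on an interval. In the coordinate $\xi-\int_0^tv_1$, the function $Y$ is a bounded nonnegative solution of the heat equation. It is therefore smooth in the interior up to time $T$, and analytic in space. By the strong maximum principle, $Y(\cdot,t)$ would vanish on an interval for all $t$ near $T$. By analyticity it would vanish on all of $(0,1)$, which contradicts $Y(1,t)=1$.

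Next we show that bounded controls approach $\gamma(l)$ for each $l>0$. Let $\bv=(l/\epsilon,0)$ on $(T-\epsilon,T)$ and $\bv=0$ before. Choose a smooth nonincreasing function $\psi$ on $[0,\infty)$ that vanishes on $[1,\infty)$ and is uniformly close to $(1-\xi)_+$. Use $\varphi=\psi(x_1+l(T-t)/\epsilon)$ in \eqref{eq:weak} on $[T-\epsilon,T]$. Since $\partial_t\varphi+\bv\cdot\nabla\varphi=0$ and $\bn\cdot\nabla\varphi\geq0$,
\[
\io\psi(x_1)y_1(T)\leq\int_0^1\psi(\xi+l)\,d\xi+D\epsilon\|\psi''\|_\infty.
\]
Let $\epsilon\to0$, and then let $\psi\to(1-\xi)_+$. We conclude that $\inf J=\min\gamma$. Since $\gamma'(0)=\lambda-\frac12<0$, we have $\gamma(0)>\min\gamma$. Thus $J>\min\gamma$ for every pair, whether $l=0$ or $l>0$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that optimal coverage needs neither pointwise bounds on the inputs nor their square integrability. For nonnegative rates and regular weights, a minimizer among dissipative solutions exists on every bounded Lipschitz domain when $p>1$, and it can fail to exist when $p=1$. The exponent $2$ is the threshold for two other properties: existence of a minimizer for every bounded weight, and uniqueness of the state in every Lipschitz domain.

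Two questions remain open for $1<p<2$. We have not determined whether optimal controls can be unbounded. We also do not know whether, in a nonconvex domain, the minimum always equals the infimum over bounded controls.

\end{document}
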